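\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\widehat P}
\newcommand{\hL}{\widehat L}
\newcommand{\hJ}{\widehat J}
\newcommand{\ty}{\widetilde y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\title{Early Stopping Cannot Replace a Robust Loss\\ in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early Stopping on a noisy validation set often recovers nearly the best model of a training run. This raises the question of whether robust loss functions make that model any better, or only delay overfitting. We answer it for binary classification by full-batch gradient descent on infinitely wide ReLU networks in the kernel regime. Take $n$ uniform inputs from a cube of dimension $d\ge20$ and apply uniform symmetric label noise at any fixed rate in $(0,1/2)$. For every large $n$ there is a target on which cross-entropy has clean error at least $n^{-7/d}$ at \emph{every} epoch, with high probability. The same holds for a class of strictly convex losses that includes the squared loss and label smoothing. On the same problem, the mean absolute error with Noisy Early Stopping attains $O(n^{-1/4+25/d})$, as does cross-entropy when the labels are clean. The upper bound comes from a convergence theorem for non-convex robust losses. It holds from zero initialisation, under arbitrary non-uniform noise bounded away from $1/2$, when the input density is bounded above and below, the noisy labels are balanced, and the decision boundary is a graph cut out by a function of controlled kernel norm.
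\end{abstract}

\section{Introduction}

\subsection{Context and Problem Statement}
Two of the cheapest defences against label noise are to stop training early and to replace cross-entropy (CE) by a robust loss function. Both are usually justified as ways of keeping a network from memorising wrong labels. If that is all they do, then one of them is redundant.

\citet{toner} give this question its practical force. They find that \textbf{Noisy Early Stopping} (NES), which monitors accuracy on a noisy validation set, usually performs as well as stopping on clean labels. The peak of the clean accuracy curve is therefore within reach, and they conclude by proposing that losses be judged by the height of that peak. In their experiments the height varies. On symmetrically noised CIFAR10, clean Early Stopping gives $63.7\%$ with CE and $70.7\%$ with forward-corrected CE.

The usual theory does not predict such a gap. Under class-preserving noise CE has the correct population classifier, and early-stopped networks trained with it are consistent \citep{ji}. We show that the loss can nevertheless change the rate at which the peak improves with the sample size, by a factor of order $d$ in the exponent.

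\paragraph{Scope} We study \textbf{binary} classification, \textbf{full-batch gradient descent} with a fixed step size, and the \textbf{kernel limit} of wide ReLU networks. The dimension is fixed as $n$ grows, and constants may depend on it.

\paragraph{Contributions} Our first result is that uniform symmetric noise, however slight, imposes a curse of dimensionality on CE and related convex losses, and that no stopping rule removes it. The inputs are uniform and the hard target depends on $n$. Our second result is that gradient descent on the mean absolute error (MAE), or on a conservatively forward-corrected CE, avoids this curse when stopped by NES. This holds for graph boundaries with balanced noisy labels, a class that contains the hard targets, and it allows the noise rate to vary arbitrarily below a bound $\eta<1/2$. Together the results separate the two kinds of loss for $d>128$, with the model, the initialisation and the optimisation method held fixed.

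\subsection{Paper Outline}
Section~\ref{sec:background} fixes the setting and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} states the results as three facts and explains the mechanisms behind them. Section~\ref{sec:conclusion} lists limitations. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and Terminology}
\paragraph{Domains} The dataspace is $\X=[-1,1]^d$ with $d\ge2$, and we write $x=(x_1,x')$. Inputs have a density bounded above and below by positive constants. The clean label is a function $y(x)\in\{\pm1\}$.

\paragraph{Label Noise} The observed label $\ty$ equals $-y(x)$ with probability $\eta(x)\le\eta<1/2$, and $y(x)$ otherwise. The noise is \emph{uniform symmetric} if $\eta(x)=\eta$ everywhere. We observe $n$ independent noisy examples and write $\hP$ for the average over them.

\paragraph{Clean Risk} A function $f$ predicts $+1$ where $f>0$ and $-1$ elsewhere. Its clean risk $R(f)$ is the probability that this prediction differs from $y(x)$.

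\paragraph{Model} We fix a kernel $K$ whose reproducing kernel Hilbert space $(\HH,\|\cdot\|)$ is the Sobolev space $H^s(\X)$ with an equivalent norm, where
\[
s=\frac{d+1}{2}.
\]
This holds for the neural tangent kernel \citep{jacot} of a deep ReLU network when inputs are placed on the sphere by $x\mapsto(x,1)/|(x,1)|$ \citep{bietti,chenxu,haas}.

\paragraph{Training} A loss is a function $\ell$ of the margin $\ty f(x)$ with a Lipschitz derivative. We put
\[
\psi=-\ell',\qquad \Psi(z)=\psi(z)+\psi(-z),\qquad \hL(f)=\hP[\ell(\ty f(x))].
\]
One epoch is the step $f_{t+1}=f_t-\alpha\nabla\hL(f_t)$ in $\HH$. The step size $\alpha>0$ is independent of $n$ and at most $1/(\mathrm{Lip}(\ell')\sup_xK(x,x))$. Unless stated otherwise, $f_0=0$.

\subsubsection{Two Kinds of Loss Function}
\begin{definition}[Standard Convex Loss]
A loss is \emph{standard convex} if it is strictly convex, $\psi(0)>0$, $\inf\ell=0$, $\Psi$ is bounded, and either $\ell$ attains its infimum or $\ell(2z)\le\ell(z)/2$ for all large $z$.
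\end{definition}
Examples are CE, $\ell(z)=\log(1+e^{-z})$, the squared loss $(1-z)^2$, and CE with label smoothing after subtracting a constant.

\begin{definition}[Saturating Loss]
A loss is \emph{saturating} for the noise bound $\eta$ if it decreases from $\ell(-\infty)=1$ to $\ell(\infty)=0$ with $\ell(0)\le1/2$, and there are $C,\gamma>0$ such that for all $z$
\[
0<\psi(z)\le Ce^{-|z|},\qquad |\psi'(z)|\le C\psi(z),\qquad \psi(z)\ge(\eta+\gamma)\Psi(z).
\]
\end{definition}
MAE on a sigmoid output is $\ell(z)=1/(1+e^z)$. It is saturating for every $\eta<1/2$, with $\gamma=1/2-\eta$. Forward-corrected CE with assumed rate $\widehat\eta\in(\eta,1/2)$ is $-\log(\widehat\eta+(1-2\widehat\eta)/(1+e^{-z}))$. After an affine rescaling it is saturating with $\gamma=\widehat\eta-\eta$.

\subsection{Early Stopping}
The \emph{peak risk} of a run is $\inf_tR(f_t)$. No stopping rule can beat it, even with unlimited clean validation data. By NES we mean the rule that returns the most accurate of $f_0,\dots,f_T$ on an independent noisy sample of size $n$, for any $n\le T\le e^{\sqrt n}$. This is the large-patience version analysed by \citet{toner}.

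\subsection{Assumptions and Problem Statement}
\begin{definition}[Graph Boundary]
Fix $\kappa\in(0,1)$. A target has a \emph{graph boundary of complexity} $B\ge1$ if $y(x)=\sign(x_1-g(x'))$ for a measurable $g$ with $|g|\le\kappa$, and some $f^*\in\HH$ satisfies
\[
\|f^*\|\le B,\qquad y(x)f^*(x)\ge|x_1-g(x')|\quad\text{for all }x.
\]
\end{definition}
For smooth $g$ one may take $f^*=x_1-g(x')$. Boundaries with thin protrusions can also have moderate complexity, because the norm bound is placed on $f^*$ and not on $g$.

\paragraph{Problem Statement:} For which losses is the peak risk under label noise at most of order $B^an^{-b}$, with exponents $a,b>0$ that do not deteriorate with the dimension?

\section{Related Work}\label{sec:related}

\paragraph{Noisy Validation} \citet{chen} bound clean error by a multiple of excess noisy error, and use this to justify noisy validation sets. \citet{toner} characterise the noise for which noisy and clean accuracy always select the same model. We use the bound of \citet{chen} to pass from the peak to NES. Neither work bounds the peak of a gradient descent run.

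\paragraph{Early Stopping with Convex Losses} Early-stopped gradient descent tolerates label noise on clustered data \citep{li} and is consistent on general data \citep{ji}. With CE it is minimax optimal for certain Gaussian mixtures with flipped labels \citep{buna}. \citet{boncoraglio} determine when it helps squared-loss kernel gradient flow in a high-dimensional model. These papers fix the loss and study the stopping time. We compare losses, each at its best stopping time.

\paragraph{Limits of Convex Losses} \citet{long} show that uniform symmetric noise defeats convex potentials for linear models, and \citet{dgt} prove a related result for bounded non-uniform noise. \citet{mansour} attribute the former failure to the linear model and show that richer models escape it. Our model is a universal approximator, and the failure returns as a slow rate. Lower bounds for estimators that are linear in the labels are classical for regression with edges \citep{korostelev}. Ours concerns the sign of a nonlinear iteration. It cannot follow from a limitation of the kernel alone, because another loss succeeds with the same kernel. The proof combines non-expansiveness of gradient steps, as in \citet{hardt}, with an orthogonality count of the kind used for statistical queries \citep{blum}.

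\paragraph{Robust Loss Functions} Symmetric losses \citep{ghosh}, asymmetric losses \citep{zhou} and forward correction \citep{patrini} are justified through their risk minimisers. The last condition in our definition of a saturating loss is a derivative form of asymmetry. \citet{dktz} prove that gradient methods on a non-convex surrogate learn halfspaces under bounded noise. Our upper bound starts from a perceptron-type potential, as in \citet{frei}, and adds a weighted Poincar\'e inequality to handle nonlinear boundaries. Backward correction has dimension-free risk bounds when the noise rates are known exactly \citep{natarajan}. Backward-corrected CE is unbounded below, so it lies outside our lower bound.

\section{The Relationship Between the Loss and the Peak Risk}\label{sec:theory}
Write
\[
\varepsilon_n=B^{7/4}\,n^{-\frac{d-1}{4d}}.
\]
Constants may depend on $d,K,\ell,\alpha,\eta,\kappa$ and the density bounds. They never depend on $n$ or $B$.

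\subsection{Saturating Losses}
\paragraph{Fact 1:} Suppose that the target has a graph boundary of complexity $B$, that $\eta(x)\le\eta$ is otherwise arbitrary, and that the noisy labels are balanced, $\E\ty=0$. Train with a saturating loss. With probability at least $1-O(n^{-2})$, the model chosen by NES has clean risk $O(\varepsilon_n)$.

\medskip
Theorem~\ref{thm:upper} treats several regions and unbalanced labels, under a condition on the initial loss. For comparison, a standard argument gives CE the same guarantee when there is no noise.

\paragraph{Fact 2:} For a graph boundary of complexity $B$ and clean training labels, the peak risk of CE is $O(\varepsilon_n)$ with probability at least $1-O(n^{-2})$.

\subsection{Convex Losses}
\paragraph{Fact 3:} Fix $d\ge20$, $\eta\in(0,1/2)$ and a standard convex loss. Let the inputs be uniform and the noise be uniform symmetric at rate $\eta$. There is $\kappa<1$ such that, for every large $n$, some balanced target with a graph boundary of complexity $O(n^{14/d})$ satisfies
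\[
\inf_{t\ge0}R(f_t)\ge n^{-7/d}
\]
with probability $1-o(1)$.

\subsection{Implications of Findings}
Facts 1 and 2 apply to the targets of Fact 3, with the outcome in Table~\ref{tab}. In particular, no standard convex loss admits a guarantee $O(B^an^{-b})$ with $a,b>0$ independent of $d$. Saturating losses admit one in the setting of Fact 1.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Loss & Training labels & Stopping rule & Clean risk\\
\midrule
CE & clean & best epoch & $O(n^{-1/4+25/d})$\\
CE & noisy & best epoch & at least $n^{-7/d}$\\
MAE & noisy & NES & $O(n^{-1/4+25/d})$\\
\bottomrule
\end{tabular}
\caption{High-probability bounds on one and the same target. For $d=784$, the exponent in the first and last rows is about $-0.218$. In the middle row it is about $-0.009$.}\label{tab}
\end{table}

\paragraph{Why Convex Losses Fail} Each hard target is a halfspace with thin fins attached. Adding the fins changes few labels, and convex training responds to so small a change only slightly at every epoch before memorisation. To classify a fin correctly, however, the output must cross zero beside it. The run without fins would then have to be close to zero there already, and this can happen for only a few placements of the fins.

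\paragraph{Why Saturating Losses Succeed} A saturating loss takes its gradient from points near the current decision boundary. Training makes progress whenever much of that boundary lies away from the true one, which is the case while a fin is cut off at its base.

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
In the kernel regime a robust loss can do something that Early Stopping cannot. Under the most benign noise model, MAE with a noisy validation set can achieve a dimension-free exponent where CE with a perfect stopping rule achieves an exponent of order at most $1/d$. This supports the proposal of \citet{toner} to compare losses by their peaks.

\subsection{Limitations and Future Directions}
\paragraph{The Setting} We do not treat feature learning, stochastic gradients or more than two classes. The results are asymptotic and do not predict the size of the gap on any benchmark.

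\paragraph{The Bounds} Fact 3 is a worst-case statement, and its target changes with $n$. We do not claim that either exponent is sharp. From zero initialisation, Fact 1 requires balanced noisy labels.

\paragraph{Other Losses} The hinge loss, generalised and symmetric cross-entropy, and squared error on probabilities belong to neither of our classes. Their peak risks remain open here.

\appendix

\section{Notation and Standard Tools}
We write $u\lesssim v$ for $u\le Cv$, with constants as in Section~\ref{sec:theory}, and $u\asymp v$ if also $v\lesssim u$.

\paragraph{Gradient Descent} By the choice of step size,
\begin{equation}\label{eq:descent}
\hL(f_{t+1})\le\hL(f_t)-\tfrac\alpha2\|\nabla\hL(f_t)\|^2.
\end{equation}
Suppose that $\ell$ is convex and non-negative. Then $f\mapsto f-\alpha\nabla\hL(f)$ is non-expansive \citep{nesterov}. Convexity and \eqref{eq:descent} give $\|f_{t+1}-u\|^2\le\|f_t-u\|^2+2\alpha(\hL(u)-\hL(f_{t+1}))$. Summing from $f_0=0$,
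\begin{equation}\label{eq:fejer}
\|f_t-u\|^2\le\|u\|^2+2\alpha t\,\big(\hL(u)-\hL(f_t)\big)\qquad\text{for all }u\in\HH.
\end{equation}
Non-expansiveness makes $\|\nabla\hL(f_t)\|$ non-increasing. So \eqref{eq:fejer} with $u=0$ and \eqref{eq:descent} give, for $t\ge1$,
\begin{equation}\label{eq:rates}
\|f_t\|\lesssim t^{1/2},\qquad\|\nabla\hL(f_t)\|\lesssim t^{-1/2}.
\end{equation}

\paragraph{The Function Space} We use the following known results.
\begin{enumerate}
\item[(S1)] $\HH$ embeds continuously in $C^{1/2}(\X)$ and in $W^{1,2d}(\X)$ (Sobolev embedding).
\item[(S2)] For $r\ge\zeta>0$, the ball of radius $r$ in $\HH$ has a $\zeta$-cover in the supremum norm of log-cardinality $\lesssim(r/\zeta)^{d/s}$ \citep{birman}. Note that $d/s<2$.
\item[(S3)] For a bounded Lipschitz loss and fixed $r$, with probability at least $1-n^{-2}$ the empirical and expected losses differ by $\lesssim(r+\sqrt{\log n})/\sqrt n$ uniformly on that ball \citep{bm}.
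\end{enumerate}

For a cube $Q\subset\X$ of side $W$, let $\delta_Q(f)=W^{1/2}|f|_{H^s(Q)}$, using the Slobodeckij seminorm if $s$ is fractional. Since $s-d/2=1/2$, this is the seminorm of $f$ after $Q$ is rescaled to the unit cube. Squared seminorms are superadditive over disjoint sets, so on a grid of side $W$
\begin{equation}\label{eq:delta}
\sum_Q\delta_Q(f)^2\lesssim W\|f\|^2,\qquad\text{that is,}\qquad \operatorname*{mean}_Q\,\delta_Q(f)^2\lesssim W^{2s}\|f\|^2.
\end{equation}

\begin{lemma}\label{lem:pin}
There is an integer $q=q(d)$ with the following property. Divide $Q$ into $q^d$ equal subcubes and let $M\ge0$. Suppose that each subcube contains a point where $f\ge-M$ and a point where $f\le M$. Then for $x,z\in Q$,
\[
|f(x)|\lesssim M+\delta_Q(f),\qquad|f(x)-f(z)|\lesssim(M+\delta_Q(f))\,(|x-z|/W)^{1/2}.
\]
\end{lemma}
\begin{proof}
Rescale to the unit cube. By the Bramble--Hilbert lemma \citep{dupont}, some polynomial $p$ of degree less than $\lceil s\rceil$ satisfies $\|f-p\|_{H^s}\lesssim\delta_Q(f)$. The same bound then holds in $C^{1/2}$. By continuity each subcube has a point where $|f|\le M$, and there $|p|\lesssim M+\delta_Q(f)$. Polynomials of this degree satisfy $\|\nabla p\|_\infty\lesssim\|p\|_\infty$. For large $q$, therefore, $p$ varies by at most $\|p\|_\infty/2$ on each subcube. Hence $\|p\|_{C^1}\lesssim M+\delta_Q(f)$.
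\end{proof}

\section{Theoretical Proofs}

\subsection{Fact 1}
We first prove a more general statement. Suppose that $\X$ is partitioned into a fixed number of cells $\Omega_j$, with $y$ equal to a constant $y_j$ on $\Omega_j$. Suppose that $f^*\in\HH$ satisfies $\|f^*\|\le B$ and $yf^*\ge0$, where $B\ge1$, and that for a constant $C_0$
\begin{align}
\PP(|f^*(x)|\le u)&\le C_0u&&\text{for all }u>0,\label{eq:margin}\\
\inf_{c\in\mathbb R}\int_{\Omega_j}|V-c|&\le C_0\int_\X|f^*|\,|\nabla V|&&\text{for all $j$ and }V\in W^{1,1}(\X).\label{eq:poincare}
\end{align}
Both conditions hold if the cells are Lipschitz domains and $|f^*|\ge\operatorname{dist}(\cdot,\partial\Omega_j)$ on $\Omega_j$. In that case \eqref{eq:poincare} follows from the Poincar\'e inequality weighted by distance to the boundary \citep{boas}. Put $\omega_j=\E[(1-2\eta(x))\one_{\Omega_j}]$.

\begin{theorem}\label{thm:upper}
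Under these assumptions, let $\ell$ be saturating, let $\|f_0\|\le B$ and fix $\beta>0$. With probability at least $1-O(n^{-2})$, the condition
\begin{equation}\label{eq:start}
\hL(f_1)\le\E\eta(x)+\min_j\omega_j-\beta
\end{equation}
implies $\min_{t\le n}R(f_t)\lesssim\varepsilon_n$. Constants may also depend on $C_0$, $\beta$ and the number of cells.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon_n$ is below any fixed constant, and so that $n$ is large. Set
\[
\rho=(n/B^3)^{1/4},\qquad N=\rho B=(nB)^{1/4},\qquad u=\rho f^*.
\]
Then $1/\rho\le\varepsilon_n$, $\|u\|\le N$ and $BN^2/n=\rho^{-2}$. Let $\mathcal B$ be the ball of radius $C_1N$ in $\HH$, with $C_1$ chosen in Step 3.

\emph{Step 1: concentration.} Let $J(f)=\E[|f^*|\Psi(f)]$ and $\hJ(f)=\hP[|f^*|\Psi(f)]$. Let $\hJ^-(f)=\hP[\one_{\ty\ne y}|f^*|\Psi(f)]$, whose mean is at most $\eta J(f)$.

Fix a small $\zeta>0$. By (S2), $\mathcal B$ has a $\zeta$-cover of log-cardinality at most $N^2$ once $n$ is large. Since $\log\Psi$ is Lipschitz, moving to the nearest element of the cover changes each of the three quantities by a factor $e^{O(\zeta)}$. The summands lie in $[0,CB]$. By Bernstein's inequality, at every element of the cover each empirical mean is within $\zeta$ times its expectation plus $CBN^2/(\zeta n)$ of that expectation. Choosing $\zeta$ small in terms of $\gamma$, we obtain for all $f\in\mathcal B$
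\begin{equation}\label{eq:conc}
J(f)\le2\hJ(f)+C\rho^{-2},\qquad\hJ^-(f)\le(\eta+\gamma/2)\hJ(f)+C\rho^{-2}.
\end{equation}
Here $C$ does not depend on $C_1$. By \eqref{eq:margin} and Bernstein's inequality, also $\hP[e^{-\gamma\rho|f^*|/4}]\lesssim1/\rho$. These bounds, and (S3) on $\mathcal B$, hold with probability at least $1-O(n^{-2})$.

\emph{Step 2: the gradient points towards $u$.} Checking flipped and unflipped examples separately gives
\[
\ty f^*\psi(\ty f)=|f^*|\psi(yf)-\one_{\ty\ne y}|f^*|\Psi(f).
\]
Since $\psi\ge(\eta+\gamma)\Psi$, \eqref{eq:conc} yields $\hP[\ty f^*\psi(\ty f)]\ge\frac\gamma2\hJ(f)-C\rho^{-2}$. Next, for $a\ge0$,
\[
|z|\Psi(z)\le a\Psi(z)+Ce^{-|z|}(|z|-a)_+\le a\Psi(z)+Ce^{-a}.
\]
Taking $a=\gamma\rho|f^*(x)|/4$ gives $\hP[\ty f\psi(\ty f)]\le\frac\gamma4\rho\hJ(f)+C/\rho$. Hence, on $\mathcal B$,
\begin{equation}\label{eq:drift}
\langle-\nabla\hL(f),u-f\rangle=\hP[\ty\psi(\ty f)(\rho f^*-f)]\ge\tfrac\gamma4\rho\hJ(f)-C/\rho.
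\end{equation}

\emph{Step 3: some epoch has small $J$.} Let $T_0=\lceil\rho N^2\rceil=\lceil n/N\rceil\le n$. While $f_t\in\mathcal B$, \eqref{eq:drift} gives
\[
\|f_{t+1}-u\|^2\le\|f_t-u\|^2-\tfrac{\alpha\gamma}2\rho\hJ(f_t)+C/\rho+\alpha^2\|\nabla\hL(f_t)\|^2.
\]
The last terms sum to at most $2\alpha$, by \eqref{eq:descent}. So $\|f_{t+1}-u\|^2\le C'N^2$ for $t\le T_0$, with $C'$ independent of $C_1$. Taking $C_1=1+\sqrt{C'}$, induction keeps these iterates in $\mathcal B$. The same sum gives $\rho\sum_{t=1}^{T_0}\hJ(f_t)\lesssim N^2$. By \eqref{eq:conc}, some $f=f_t$ with $1\le t\le T_0$ satisfies
\[
J(f)\lesssim\rho^{-2},\qquad\|f\|\lesssim N.
\]

\emph{Step 4: the prediction is nearly constant on each cell.} Apply \eqref{eq:poincare} to $V=\ell(y_jf)$, for which $|\nabla V|\le\Psi(f)|\nabla f|$. Use H\"older's inequality, (S1) and $|f^*|\Psi(f)\lesssim B$. For some number $c_j$,
\begin{equation}\label{eq:const}
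\int_{\Omega_j}|V-c_j|\lesssim\|\nabla f\|_{L^{2d}}\,B^{\frac1{2d}}J(f)^{1-\frac1{2d}}\lesssim B^{1+\frac1{2d}}\rho^{-1+\frac1d}\le\varepsilon_n.
\end{equation}
A misclassified point of $\Omega_j$ has $V\ge\ell(0)$. If every $c_j\le\ell(0)/2$, Markov's inequality therefore gives $R(f)\lesssim\varepsilon_n$.

\emph{Step 5: no cell has the wrong sign.} Suppose that $c_j>\ell(0)/2$. Fix $M$ with $\ell(M)\le\ell(0)/4$ and $\ell(-M)\ge1-\beta/4$. By \eqref{eq:const}, the part of $\Omega_j$ where $y_jf>M$ has probability $O(\varepsilon_n)$. Also
\[
\PP(|f|\le M)\lesssim\E\Psi(f)\lesssim\rho J(f)+\PP(|f^*|\le1/\rho)\lesssim\varepsilon_n.
\]
So $y_jf<-M$ on $\Omega_j$, outside a set of probability $O(\varepsilon_n)$.

The conditional expected loss at $x$ is $(1-\eta(x))\ell(z)+\eta(x)\ell(-z)$, where $z=y(x)f(x)$. Its derivative in $z$ is $\eta(x)\Psi(z)-\psi(z)<0$, so it is always at least its limit $\eta(x)$. For $z<-M$ it is at least $1-\eta(x)-\beta/4$. Thus
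\[
\E\ell(\ty f)\ge\E\eta(x)+\omega_j-\beta/4-O(\varepsilon_n).
\]
On the other hand, (S3) and \eqref{eq:descent} give $\E\ell(\ty f)\le\hL(f_1)+O(\varepsilon_n)$. For small $\varepsilon_n$ this contradicts \eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Fact 1]
Take the two classes $\Omega_\pm$ as cells. Condition \eqref{eq:margin} follows from $|f^*|\ge|x_1-g(x')|$.

For \eqref{eq:poincare}, let $V_1(x)=V(1,x')$. Integrating $|V-V_1|\le\int_{x_1}^1|\partial_1V|$ over $x_1\in(g(x'),1)$ and then over $x'$ gives
\[
\int_{\Omega_+}|V-V_1|\le\int_{\Omega_+}(x_1-g)|\partial_1V|\le\int_\X|f^*||\nabla V|.
\]
On the box $Z=\{x_1>(1+\kappa)/2\}\subset\Omega_+$ we have $|f^*|\ge(1-\kappa)/2$. The ordinary Poincar\'e inequality gives a number $c$ with $\int_Z|V-c|\lesssim\int_\X|f^*||\nabla V|$. The same bound follows for $\int_Z|V_1-c|$. It then holds for $\int_\X|V_1-c|$, as $V_1$ does not depend on $x_1$. This proves \eqref{eq:poincare} for $\Omega_+$, and $\Omega_-$ is symmetric.

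Balance gives $\omega_+=\omega_-$, so $\E\eta(x)+\omega_\pm=1/2\ge\ell(0)$. Fix a smooth non-zero $\chi\ge0$ supported in $Z$. With probability at least $1-O(n^{-2})$ we have $\langle-\nabla\hL(0),\chi\rangle=\psi(0)\hP[\ty\chi]\gtrsim1$. By \eqref{eq:descent}, condition \eqref{eq:start} then holds for a constant $\beta$, and Theorem~\ref{thm:upper} applies.

Finally, the noisy $0$-$1$ risk of $f$ is $\E\eta(x)+\E[(1-2\eta(x))\one\{f\text{ misclassifies }x\}]$. Hoeffding's inequality over the $T+1$ models shows that NES returns a model of clean risk at most
\[
\frac{\min_{t\le T}R(f_t)+C\sqrt{\log(nT)/n}}{1-2\eta}\lesssim\varepsilon_n.\qedhere
\]
\end{proof}

\subsection{Fact 2}
\begin{proof}
Keep $\rho$, $N$, $u$ and $T_0$ as above, and again assume that $\varepsilon_n$ is small. With clean labels, CE satisfies $\hL(u)\le\hP[e^{-\rho|f^*|}]\lesssim1/\rho$ with probability at least $1-O(n^{-2})$. By \eqref{eq:fejer}, $\|f_{T_0}\|\lesssim N$ and $\hL(f_{T_0})\lesssim1/\rho$. Applying (S3) to $\min(\ell,1)$ gives $R(f_{T_0})\lesssim1/\rho+N/\sqrt n\lesssim\varepsilon_n$.
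\end{proof}

\subsection{Fact 3}
Throughout, $d\ge20$, the inputs are uniform, $\eta(x)=\eta\in(0,1/2)$, $\ell$ is standard convex and $n$ is large. The symbol $\Lambda$ denotes a factor bounded by a fixed power of $\log n$, which may change from line to line.

\subsubsection{The Targets}
Let $\|x_1\|$ be the norm of the first coordinate function in $\HH$. Define the constants
\[
c_0=\frac\alpha2\Big(\frac{\psi(0)(1-2\eta)}{4\|x_1\|}\Big)^2,\qquad a=\frac{c_0}{2\psi(0)},\qquad c_1=\frac{c_0}{8\ell(0)},\qquad b=\frac{c_1}3,\qquad\kappa=1-b.
\]
Put $h=n^{-1/d}$, $w=h^6$ and $k=\lceil h^{-3/(d-2)}\rceil$. Let $\Xi=\{1\}\times\{1,\dots,k\}^{d-2}$, so that $|\Xi|\asymp h^{-3}$. For $\xi\in\Xi$ define
\[
\phi_\xi=\pi\langle\xi,x'\rangle,\qquad g_\xi=\frac{\kappa w^2\cos\phi_\xi}{w^2+\sin^2\phi_\xi},\qquad y_\xi=\sign(x_1-g_\xi).
\]
Distinct elements of $\Xi$ are linearly independent integer vectors. Computing Fourier coefficients shows that the phases $\phi_\xi$ modulo $2\pi$ are uniform and pairwise independent. Adding $\pi$ to the phase negates $g_\xi$, so $y_\xi$ is balanced. The function
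\[
f^*_\xi=x_1(1+w^{-2}\sin^2\phi_\xi)-\kappa\cos\phi_\xi=(1+w^{-2}\sin^2\phi_\xi)(x_1-g_\xi)
\]
has derivatives of order $j$ bounded by $C_jk^jw^{-2}$. By interpolation, $\|f^*_\xi\|\lesssim k^sw^{-2}\lesssim h^{-14}$. So $y_\xi$ has a graph boundary of complexity $O(n^{14/d})$.

Let $y_0=\sign x_1$ be the target without fins, and let $F_\xi=\{y_\xi\ne y_0\}$. Draw the inputs and the label flips once, and use them for every target. For $\xi\in\Xi\cup\{0\}$ this defines labels $\ty^\xi$, a training loss $\hL_\xi$ and iterates $f^\xi_t$.

\begin{theorem}\label{thm:lower}
With probability $1-o(1)$, all but a fraction $o(1)$ of the $\xi\in\Xi$ have the following property. For every $t\ge0$, the clean risk of $f_t^\xi$ for the target $y_\xi$ is at least $h^7$.
\end{theorem}
Averaging over $\xi$ gives one target for which the property holds with probability $1-o(1)$. This is Fact 3. At $t=0$ the risk is $1/2$. We divide the remaining epochs at
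\[
T_1=nh^{-1}\log^2n=h^{-2s}\log^2n.
\]

\subsubsection{A Good Sample}
We use a \emph{fine} grid of side $W$ and a \emph{coarse} grid of side $W'$, both reciprocals of integers, with
\[
nW^d\asymp\log^2n,\qquad nW'^d\asymp h^{-9/2}\log^2n.
\]
Each cube is divided into subcubes as in Lemma~\ref{lem:pin}. Put $\theta=W/\log^7n$ and $\nu=h^{21/20}$, so that $\Lambda\nu=o(\theta)$.

Let $S_\xi$ be the set of $x$ at which $\phi_\xi$, modulo $2\pi$, is within $\pi\theta$ of $0$ if $x_1\ge0$, and within $\pi\theta$ of $\pi$ if $x_1<0$. These layers surround the fins. They have probability $\theta$ and are pairwise independent. Let $U$ be the set of points that have $|x_1|>1-2b$ or lie within $2\theta$ of a face of their fine cube. Its probability is $2b+o(1)$.

\begin{lemma}
With probability $1-o(1)$ the following all hold.
\begin{enumerate}
\item[(E1)] For each labelling $\ty^\xi$, $\xi\in\Xi\cup\{0\}$, and each sign, every fine subcube contains $\asymp nW^d$ examples with that label, and every coarse subcube contains $\asymp nW'^d$.
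\item[(E2)] For each $\xi\in\Xi$, every coarse cube contains $\lesssim h^{9/2}nW'^d$ examples in $F_\xi$.
\item[(E3)] Every labelling of the inputs by $\pm1$ is interpolated by some $v\in\HH$ with $\|v\|^2\lesssim h^{-2s}\log n$.
\item[(E4)] The matrix $\big(\hP[(\one_{S_\xi}-\theta)(\one_{S_{\xi'}}-\theta)]\big)_{\xi,\xi'\in\Xi}$ has operator norm at most $2\theta$.
\item[(E5)] $\hP(U)\le c_1$, and $\hL_0(f^0_t)\le\ell(0)-c_0$ for all $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each label has conditional probability at least $\eta$. So the counts in (E1) have means of the stated order, which is at least $\log^2n$. Chernoff's bound and a union bound over polynomially many events give (E1).

For (E2), note that $F_\xi\subset\{|x_1|\le w^2/\sin^2\phi_\xi\}$ and that $\phi_\xi$ has slope $\pi$ in $x_2$. The fraction of a coarse cube that lies in $F_\xi$ is therefore at most
\[
W'^{-2}\int_{-1}^1\min\Big(W',\frac{2w^2}{\sin^2\phi_\xi}\Big)dx_2\lesssim wW'^{-3/2}\le h^{9/2}.
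\]
Chernoff's bound applies again.

For (E3), let $r_i$ be the distance from the $i$th input to its nearest neighbour, capped at $1$. Interpolate by smooth bumps of radius $r_i/2$. Their supports are disjoint, so at most two bumps contribute at any pair of points in the seminorm. Hence $\|v\|^2\lesssim\sum_ir_i^{d-2s}=\sum_i1/r_i$. Since $\PP(r_i\le r)\lesssim nr^d$, this sum has mean $\lesssim n/h=h^{-2s}$. Now apply Markov's inequality.

By Hoeffding's inequality, the matrix in (E4) is entrywise within $n^{-1/3}$ of $\theta(1-\theta)$ times the identity. This suffices, because $|\Xi|n^{-1/3}=o(\theta)$.

By Chebyshev's inequality, $\hP(U)\le3b=c_1$ and $\hP[\ty^0x_1]\ge(1-2\eta)/4$. As $\langle-\nabla\hL_0(0),x_1\rangle=\psi(0)\hP[\ty^0x_1]$, \eqref{eq:descent} gives (E5).
\end{proof}

From now on we fix such a sample. The rest of the argument is deterministic. Convexity gives $\ell(z)\ge\ell(0)-\psi(0)z$, and with (E1) this has the following consequence.
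\begin{enumerate}
\item[($*$)] If $f$ has mean training loss at most $\lambda$ on a cube, then every subcube contains an example of each label with margin at least $-C\lambda$.
\end{enumerate}

\subsubsection{The Fins Barely Move the Run}
For $f,\bar f\in\HH$, define at each example the non-negative quantity
\[
G(f,\bar f)=\big(\psi(\ty^0\bar f)-\psi(\ty^0f)\big)\,\ty^0(f-\bar f).
\]

\begin{lemma}\label{lem:stable}
Let $\xi\in\Xi$ and $1\le t'\le t\le\min\{(1+\nu)t',T_1\}$. Then $f=f^\xi_t$ and $\bar f=f^0_{t'}$ satisfy
\[
\|f-\bar f\|\lesssim\nu\sqrt t,\qquad\hP[G(f,\bar f)]\lesssim\nu.
\]
\end{lemma}
\begin{proof}
Let $u$ be any iterate of either run up to time $T_1$. Let $\lambda_Q$ be its mean loss, for its own labels, on a coarse cube $Q$. By ($*$) and Lemma~\ref{lem:pin}, $\sup_Q|u|\lesssim\lambda_Q+\delta_Q(u)$. The mean of $\lambda_Q$ over cubes is $O(1)$ by (E1) and \eqref{eq:descent}. Using (E2), \eqref{eq:delta} and \eqref{eq:rates},
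\begin{equation}\label{eq:fin}
\hP[\one_{F_\xi}|u|]\lesssim h^{9/2}\big(1+W'^s\sqrt{T_1}\big)\le\Lambda h^{\frac{9(d-1)}{4d}}\le\nu^2.
\end{equation}
The last step uses $d\ge20$.

The two labellings differ only on $F_\xi$, and $\Psi$ is bounded. So for all $u,u'\in\HH$,
\begin{equation}\label{eq:diff}
|\langle\nabla\hL_\xi(u')-\nabla\hL_0(u'),u\rangle|\lesssim\hP[\one_{F_\xi}|u|].
\end{equation}
Let $D_j=f^\xi_j-f^0_j$ and $e_j=\nabla\hL_\xi(f^\xi_j)-\nabla\hL_0(f^\xi_j)$. The gradient step for $\hL_0$ is non-expansive, so $\|D_{j+1}+\alpha e_j\|\le\|D_j\|$. Expanding the square and using \eqref{eq:fin} and \eqref{eq:diff},
\[
\|D_{j+1}\|^2\le\|D_j\|^2-2\alpha\langle e_j,D_{j+1}\rangle\le\|D_j\|^2+C\nu^2.
\]
Hence $\|D_t\|\lesssim\nu\sqrt t$. By \eqref{eq:rates}, $\|f^0_t-f^0_{t'}\|\lesssim(t-t')/\sqrt{t'}\lesssim\nu\sqrt t$. This proves the first claim. For the second,
\[
\hP[G(f,\bar f)]=\langle\nabla\hL_0(f)-\nabla\hL_0(\bar f),f-\bar f\rangle\le\big(\|\nabla\hL_\xi(f)\|+\|\nabla\hL_0(\bar f)\|\big)\|f-\bar f\|+C\nu^2,
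\]
which is $O(\nu)$ by \eqref{eq:rates}.
\end{proof}

\subsubsection{Epochs Before Memorisation}
\begin{lemma}\label{lem:few}
Fix an integer $1\le t'\le T_1$. At most $O(1/\theta)$ of the $\xi\in\Xi$ have $R(f^\xi_t)<h^7$ for some $t'\le t\le\min\{(1+\nu)t',T_1\}$.
\end{lemma}
\begin{proof}
Write $\bar f=f^0_{t'}$.

\emph{Step 1: a large set of examples where $\bar f$ is not small.} An example with $|\bar f|<a$ has loss at least $\ell(0)-c_0/2$. By (E5), a fraction at least $4c_1$ of the examples therefore have $|\bar f|\ge a$. From these we discard three groups:
\begin{itemize}
\item examples in $U$, a fraction at most $c_1$;
\item examples in fine cubes where $\bar f$ has mean loss above $\ell(0)/c_1$, a fraction at most $c_1$;
\item examples in fine cubes with $\delta_Q(\bar f)>\log^3n$. These are a fraction $o(1)$, by \eqref{eq:delta} and $W^{2s}T_1\lesssim\log^5n$.
\end{itemize}
The remaining set $I$ has $\hP(I)\ge c_1$ and does not depend on $\xi$. By ($*$) there is a constant $M$ such that, in each fine cube meeting $I$, every subcube contains an example of each $\ty^0$-label with $\ty^0\bar f\ge-M$.

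\emph{Step 2: few cubes are spoiled.} Suppose that $f=f^\xi_t$ has risk below $h^7$, with $t$ as in the statement. Since $\psi$ is strictly decreasing, there is a constant $c_2>0$ such that $G(f,\bar f)\ge c_2$ whenever the interval between $\ty^0f$ and $\ty^0\bar f$ contains one of
\[
[-M-1,-M],\qquad[-a,-a/2],\qquad[a/2,a].
\]
Let $c_3>0$ be a small constant, fixed in Step 3. Call a fine cube $Q$ \emph{spoiled} if at least one of the following holds:
\begin{itemize}
\item it contains an example with $G(f,\bar f)\ge c_2$;
\item $\delta_Q(f-\bar f)>1$;
\item $f$ misclassifies a part of $Q$ of volume at least $c_3w\theta^{d-1}/k$.
\end{itemize}
Each fine cube holds $O(\log^2n)$ examples. By Lemma~\ref{lem:stable} and \eqref{eq:delta}, the number of examples in spoiled cubes is at most
\[
\Lambda\Big(n\nu+W\nu^2T_1+\frac{h^7k}{w\theta^{d-1}}\Big)\le\Lambda n\,(\nu+\nu^2+h^2k)=o(n\theta).
\]

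\emph{Step 3: every example in $I\cap S_\xi$ lies in a spoiled cube.} Suppose that such an example $z$ lies in an unspoiled cube $Q$. The examples found at the end of Step 1 have $G<c_2$, so they satisfy $\ty^0f\ge-M-1$. Also $\delta_Q(f)\le\log^3n+1$. The box $A=z+[-2\theta,2\theta]^d$ lies in $Q$ because $z\notin U$. By Lemma~\ref{lem:pin}, $f$ varies on $A$ by at most $C\log^3n\,(\theta/W)^{1/2}=o(1)$.

We claim that both classes of $y_\xi$ occupy volume $\gtrsim w\theta^{d-1}/k$ in $A$. By symmetry take $z_1\ge0$. Changing $z_2$ by at most $\theta$ reaches a hyperplane on which $\phi_\xi\equiv0$ modulo $2\pi$. So $A$ contains a ball of radius $\theta$ centred on that hyperplane. Within distance $cw/k$ of the hyperplane, for a small constant $c$, we have $g_\xi\ge1-3b/2$. Throughout $A$ we have $x_1\le1-2b+2\theta$. This slice of the ball is therefore in the negative class. For the positive class, a constant fraction of $A$ has $x_1\ge\theta$ and $|\sin\phi_\xi|\ge\theta/10$, and there $|g_\xi|\le100w^2/\theta^2<\theta$. This proves the claim.

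Choose $c_3$ below the constant in the claim. As $Q$ is unspoiled, $f$ is correct at a point of each class in $A$, so it vanishes somewhere in $A$. Hence $|f(z)|\le a/2$. But $|\bar f(z)|\ge a$, so $G(f,\bar f)\ge c_2$ at $z$, a contradiction.

\emph{Step 4: counting.} Steps 2 and 3 give $\hP(I\cap S_\xi)=o(\theta)$. So $|\hP[\one_I(\one_{S_\xi}-\theta)]|\ge c_1\theta/2$ for every $\xi$ counted in the lemma. By (E4),
\[
\sum_{\xi\in\Xi}\big(\hP[\one_I(\one_{S_\xi}-\theta)]\big)^2\le2\theta\,\hP(I)\le2\theta.
\]
There are therefore at most $8/(c_1^2\theta)$ such $\xi$.
\end{proof}

\subsubsection{Epochs After Memorisation}
\begin{lemma}\label{lem:late}
For every $\xi\in\Xi$ and every $t>T_1$, we have $R(f^\xi_t)\gtrsim(\log n)^{-7d}$.
\end{lemma}
\begin{proof}
Write $f=f^\xi_t$ and let $v$ interpolate $\ty^\xi$ as in (E3). For any fixed number $A$, \eqref{eq:fejer} with $u=Av$ gives $\hL_\xi(f)\le\ell(A)+CA^2/\log n$. So $\hL_\xi(f)=o(1)$, uniformly in $\xi$ and $t$. Equation \eqref{eq:fejer} also gives $\|f\|\le2A\|v\|$ whenever $A\ge0$ and $\ell(A)\le\hL_\xi(f)$.

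Fix an integer $j$. We claim that there is $m>0$ such that $\|f\|\lesssim m\|v\|$ and at most a fraction $2^{-j}$ of the margins are below $m$.

If $\ell$ attains its infimum, let $A>0$ be the minimiser and put $m=A/2$. The fraction of margins below $m$ is at most $\hL_\xi(f)/\ell(m)=o(1)$. Otherwise $\ell$ is positive and decreasing. Define $A$ by $\ell(A)=\hL_\xi(f)$ and put $m=2^{-j}A$. Then $A$ is large, so the fraction is at most $\ell(A)/\ell(m)\le2^{-j}$. This proves the claim.

Take $j$ to be a large constant. By (E1), in at least three quarters of the fine cubes every subcube contains examples of both labels with margin at least $m$. By \eqref{eq:delta} and (E3), at least three quarters have $\delta_Q(f)\le m\log^3n$. In a cube with both properties, Lemma~\ref{lem:pin} applies with $M=0$. It shows that $f$ keeps its sign at all points of the cube within distance $\theta$ of these examples. So $f$ takes each sign on a volume $\gtrsim\theta^d$ of the cube, while $y_0$ is constant on its interior.

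Thus $f$ disagrees with $y_0$ with probability $\gtrsim(\theta/W)^d=(\log n)^{-7d}$. Since $\PP(F_\xi)\lesssim w$, the same holds for $y_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The integers in $[1,T_1]$ are covered by $O(\nu^{-1}\log n)$ intervals $[t',(1+\nu)t']$ with $t'$ an integer. By Lemma~\ref{lem:few}, the number of $\xi$ whose run has risk below $h^7$ at one of these epochs is
\[
O\Big(\frac{\log n}{\nu\theta}\Big)\le\Lambda h^{-41/20}=o(|\Xi|).
\]
By Lemma~\ref{lem:late}, no run has risk below $h^7$ at a later epoch.
\end{proof}

\end{document}
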